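# Sharp Convergent Privacy Analysis for General Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhang, Shen and Tao (2026) state that the final models of `Noisy-FedAvg` and `Noisy-FedProx` have bounded Gaussian differential privacy (GDP) parameters on smooth non-convex objectives, whatever the number of rounds $T$. We determine the worst-case parameter of these algorithms, with no projection, weight decay or convexity added. For their two schedules that decay across rounds, we improve the constant bound to order $\ln T/\sqrt T$ and find the exact leading constant. Worst-case shifted interpolation, even when optimally tuned, misses this constant by a factor of $m$, the number of clients. For their constant and cyclic schedules the stated bounds are false: the parameter is exactly proportional to $\sqrt T$. For general non-increasing schedules, the parameter is bounded if and only if the effective step size of round $t$ is $O(t^{-1/2})$. For stage-wise decay we also give nearly matching bounds at every finite horizon.

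## 1 Introduction

In federated learning with differential privacy (FL-DP), each of $m$ clients takes $K$ gradient steps clipped at norm $V$. It then adds Gaussian noise of scale $\sigma$ and uploads the result for averaging. Composition charges for every round as though every global model were published. If only the last one is published, later noise may conceal earlier updates.

Sun et al. (2026) study this effect through shifted interpolation. Their Theorems 3 and 4 bound the GDP parameter of the last model uniformly in $T$. The difficulty is that non-convex updates can pull two runs apart. Only one client holds the differing record, but once the runs separate, all $m$ clients can widen the gap. An analysis that tracks the worst-case gap eventually pays for all of them.

We show that under decaying step sizes the other $m-1$ clients contribute only a lower-order term. The proof interpolates between the two update maps and follows the attacker's test backward in time. Table 1 lists the consequences for the worst-case parameter $\Gamma_T$.

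**Table 1.** Worst privacy; smaller is better. Here $\beta=2\mu V/(\sqrt m\sigma)$ and $h_n=\sum_{j\le n}1/j$. Asymptotic notation refers to $T\to\infty$.

| Method | Learning rate | Sun et al. | True value of $\Gamma_T$ |
|---|---|---|---|
| FedAvg | $\mu$ | bounded (false) | $\beta K\sqrt T$ |
| FedAvg | $\mu/(k+1)$ | bounded (false) | $\beta h_K\sqrt T$ |
| FedAvg | $\mu/(t+1)$ | $\beta K\sqrt{2-1/T}$ | $\beta K(\ln T+O(1))/\sqrt T$ |
| FedAvg | $\mu/(tK+k+1)$ | $O(1)$ | $\beta(\ln T+O(1))/\sqrt T$ |
| FedProx | $\mu$ | bounded (false) | $\beta\frac{1-(1-\alpha\mu)^K}{\alpha\mu}\sqrt T$ |
| Both | $\mu/\sqrt{t+1}$ | no sharp rate | $\Theta(1)$ |
| Both | $\mu/(t+1)^p$, $\frac12<p<1$ | no sharp rate | $(1+o(1))\frac{\beta K}{1-p}T^{1/2-p}$ |

The main contribution is the upper bound behind the decaying rates. The $\sqrt T$ rows are elementary, and Appendix B locates the error they correct.

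## 2 Related Work

**Federated Learning.** `FedAvg` is due to McMahan et al. (2017) and `FedProx` to Li et al. (2020). We use the noisy versions, and the notion of adjacency, of Sun et al. (2026).

**Last-iterate privacy.** Feldman et al. (2018) introduced amplification by iteration. Convergent bounds followed for strongly convex losses (Chourasia et al., 2021) and for convex losses on bounded domains (Altschuler and Talwar, 2022). Bok et al. (2024) developed shifted interpolation for $f$-DP. They also note that composition is tight for constant-step noisy gradient descent without further assumptions. Our $\sqrt T$ formulas are the federated form of that observation.

**Non-convex losses.** The closest techniques are those of Chien and Li (2025), Kong and Ribero (2024) and Bravo et al. (2025), who extend shift arguments to expansive maps. Known time-uniform guarantees rely on additional structure, such as a bounded domain or a confining regularizer; see also Asoodeh and Diaz (2023) and Bertazzi et al. (2025). We work out what shift arguments give in the present model and compare against that bound.

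**Tools.** We use the reverse Gaussian isoperimetric inequality (Bakry and Ledoux, 1996; Barthe and Maurey, 2000). We also use the two-point maximum principle (see Andrews and Clutterbuck, 2013), which is the analytic counterpart of reflection coupling (Lindvall and Rogers, 1986). We prove the forms we need.

## 3 Preliminaries

### 3.1 General FL-DP framework

The initial model $w_0\in\mathbb R^d$ is fixed. In round $t=0,\dots,T-1$, client $i$ sets $w_{i,0,t}=w_t$ and, for $k=0,\dots,K-1$, computes
$$w_{i,k+1,t}=w_{i,k,t}-\eta_{k,t}\big[g_{i,k,t}+\alpha(w_{i,k,t}-w_t)\big].$$
Here $g_{i,k,t}$ is the gradient at $w_{i,k,t}$ of the loss on a local record or batch, projected onto the ball of radius $V$. Batch indices are chosen independently of the data values and the noise. The server forms
$$w_{t+1}=\frac1m\sum_{i=1}^m(w_{i,K,t}+n_{i,t}),\qquad n_{i,t}\sim\mathcal N(0,\sigma^2I_d)\text{ independent}.$$
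The case $\alpha=0$ is **Noisy-FedAvg**, and $\alpha>0$ is **Noisy-FedProx**.

### 3.2 DP and $f$-DP

Two datasets are adjacent if they differ in one record of one client. Primes denote the run on the second dataset.

**Definition 1 (Dong et al., 2022).** The trade-off function is $T(P;Q)(a)=\inf\{1-\mathbb E_Q\chi:\mathbb E_P\chi\le a\}$, over tests $0\le\chi\le1$. Write $T_G(s)=T(\mathcal N(0,1);\mathcal N(s,1))$.

Let $\Phi$ be the standard normal distribution function. Then $T(P;Q)\ge T_G(s)$ holds exactly when every test satisfies
$$\mathbb E_Q\chi\le\Phi\big(\Phi^{-1}(\mathbb E_P\chi)+s\big).\tag{1}$$

**Definition 2 (Worst privacy).** $\Gamma_T$ is the least $s$ such that $T(w_T;w_T')\ge T_G(s)$ for all dimensions, initial models, sampling rules, adjacent datasets and losses satisfying Assumption 1 below.

**Threat model.** As in the theorems of Sun et al., the attacker observes only $w_T$.

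## 4 Convergent Privacy

**Assumption 1.** The loss of each record has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2.** For each $k$, the rate $\eta_{k,t}>0$ is non-increasing in $t$, and $\alpha\eta_{k,t}\le1$.

### 4.1 Global Sensitivity

Let $\bar\eta_t=\sum_k\eta_{k,t}$. The *effective step size* of round $t$ is
$$H_t=\bar\eta_t\quad(\alpha=0),\qquad H_t=\frac{1-\prod_k(1-\alpha\eta_{k,t})}{\alpha}\quad(\alpha>0).$$
It is non-increasing, and $\bar\eta_t-\alpha\bar\eta_t^2/2\le H_t\le\bar\eta_t$. Put
$$b_t=\frac{\sqrt mVH_t}{\sigma},\qquad\gamma_t=\frac{2b_t}{m},\qquad\rho_t=e^{L\bar\eta_t}.$$

**Lemma 1.** Given the batch indices, $X_t=\sqrt m\,w_t/\sigma$ satisfies
$$X_{t+1}=X_t+u_t(X_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,I_d)\text{ independent},\tag{2}$$
and $X_t'$ satisfies the same recursion with maps $u_t'$. Moreover,
$$\|u_t\|,\|u_t'\|\le b_t,\qquad\|u_t-u_t'\|\le\gamma_t,\qquad\mathrm{id}+u_t\text{ and }\mathrm{id}+u_t'\text{ are }\rho_t\text{-Lipschitz}.\tag{3}$$

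### 4.2 Interpolation of the Updates

For a function $\psi$ on $(0,\infty)$ with odd extension $\hat\psi$, let
$$S_\tau\psi(r)=\mathbb E\,\hat\psi(r+2\sqrt\tau Z),\qquad Z\sim\mathcal N(0,1).$$
Define one-dimensional functions backward in time by
$$e_t(r)=\min\{\rho_tr,\ r+2b_t\},\qquad\psi_{T-1}(r)=r,\qquad\psi_{t-1}=S_1(\psi_t\circ e_t).$$
The *amplification factor* of round $t$ is $A_t=\psi_t'(0)$.

**Theorem 1.** Let two chains (2) start at the same point and satisfy (3), for any non-increasing sequences $b_t\ge0$, $\gamma_t\ge0$ and $\rho_t\ge1$. Then
$$T(X_T;X_T')\ge T_G\Big(\frac1{\sqrt T}\sum_{t=0}^{T-1}A_t\gamma_t\Big).$$

**Theorem 2.** We have $A_0\ge\dots\ge A_{T-1}=1$. For $0\le t\le n\le T-1$,
$$A_t\le1+\sqrt{\frac2\pi}\sum_{j=t+1}^{T-1}\frac{b_jA_j}{\sqrt{j-t}},\tag{4}$$
$$A_t\le A_n\min\Big\{\prod_{j=t+1}^n\rho_j,\ 1+\sum_{j=t+1}^nb_j\Big\}.\tag{5}$$

The gain comes from the factor $(j-t)^{-1/2}$ in (4). If $b_j$ has order $1/j$, then $\sum_jb_j$ diverges, while $\sum_jb_j/\sqrt{j-t}$ converges.

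### 4.3 Worst Privacy

Our benchmark is the value attained by linear losses:
$$\Lambda_T=\frac1{\sqrt T}\sum_{t<T}\gamma_t=\frac{2V}{\sigma\sqrt{mT}}\sum_{t<T}H_t.$$

**Theorem 3 (General schedules).** Under Assumptions 1 and 2, both methods satisfy
$$\Lambda_T\le\Gamma_T\le\min\Big\{\Big(\sum_{t<T}\gamma_t^2\Big)^{1/2},\ \ m\Lambda_T,\ \ \frac1{\sqrt T}\sum_{t<T}A_t\gamma_t\Big\}.\tag{6}$$
With all other parameters fixed and $T\to\infty$:

(i) $\Gamma_T$ is bounded if and only if $H_t=O(t^{-1/2})$. It tends to zero if and only if $H_t=o(t^{-1/2})$.

(ii) If $H_t=o(t^{-1/2})$ and $\sum_tH_t=\infty$, then $\Gamma_T=(1+o(1))\Lambda_T$.

**Remark 3.1 (Other privacy notions).** The lower bound comes from an exactly Gaussian pair, so the whole worst-case trade-off curve lies between $T_G(\Gamma_T)$ and $T_G(\Lambda_T)$. In case (ii), the worst Rényi divergence of any order $\zeta>1$ is therefore $(1+o(1))\zeta\Lambda_T^2/2$.

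**Remark 3.2 (Square-root decay).** For $\eta_{k,t}=\mu/\sqrt{t+1}$, the composition bound diverges while $\Gamma_T$ stays bounded.

We now treat the four schedules of Sun et al. Let $\nu=\mu K$ in case (c) and $\nu=\mu$ in case (d), and set
$$b=\frac{\sqrt mV\nu}\sigma,\qquad\kappa=\nu L,\qquad N=\min\{T,\lceil36b^2\rceil\},\qquad\ell=\ln(eN),$$
$$\bar R=6\ell\min\{(eN)^\kappa,\ 1+b\ell\}.$$
The quantity $\bar R$ is bounded uniformly in $T$ and $L$.

**Theorem 4 (`Noisy-FedAvg`).** For every $T\ge1$:

(a) under constant rates $\eta_{k,t}=\mu$,
$$\Gamma_T=\frac{2\mu VK}{\sqrt m\sigma}\sqrt T;$$

(b) under cyclic decay $\eta_{k,t}=\mu/(k+1)$,
$$\Gamma_T=\frac{2\mu Vh_K}{\sqrt m\sigma}\sqrt T;$$

(c) under stage-wise decay $\eta_{k,t}=\mu/(t+1)$,
$$\Gamma_T=\frac{2\mu VK}{\sqrt m\sigma}\cdot\frac{h_T+R}{\sqrt T},\qquad0\le R\le\bar R;$$

(d) under continuous decay $\eta_{k,t}=\mu/(tK+k+1)$,
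$$\Gamma_T=\frac{2\mu V}{\sqrt m\sigma}\cdot\frac{h_{KT}+R}{\sqrt T},\qquad0\le R\le h_K\bar R.$$

**Theorem 5 (`Noisy-FedProx`).** Let $\alpha>0$ and $\alpha\mu\le1$. Under schedules (a) and (b),
$$\Gamma_T=\frac{2V\sqrt T}{\sqrt m\alpha\sigma}\Big(1-\prod_k(1-\alpha\eta_{k,0})\Big).$$
Under (c) and (d), the upper bounds of Theorem 4 hold, and their ratio to $\Gamma_T$ tends to one.

**Remark 5.1 (The proximal term).** The condition $\alpha>L$ is unnecessary. The proximal term bounds the parameter uniformly in $K$, but does not stop its growth in $T$.

### 4.4 Finite Horizons

When $b$ is large, the remainder in Theorem 4(c) dominates for many rounds. The next result shows that non-convex losses really produce such a remainder.

**Theorem 6.** Consider `Noisy-FedAvg` under schedule (c). Suppose $\gamma:=2\mu VK/(\sqrt m\sigma)\le1$, and let $\theta=\min\{\kappa,1/2\}$. There are absolute constants $c,C>0$ such that, for all $T$,
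$$c\,\frac\gamma{\sqrt T}\Big(\ln(eT)+\frac{N^\theta}\ell\Big)\le\Gamma_T\le C\,\frac\gamma{\sqrt T}\Big(\ln(eT)+\ell^2N^\theta\Big).$$
If $\kappa<1/2$, both bounds also hold with $\ell$ replaced by $1$ and with $c,C$ depending only on $\kappa$.

**Remark 6.1 (A threshold at $\mu KL=1/2$).** Below the threshold, $\Gamma_T$ decays from the start, like $\gamma T^{\kappa-1/2}$ while $T\le b^2$. At or above it, $\Gamma_T$ stays of order $\gamma$, up to logarithms, for about $b^2$ rounds.

**Theoretical comparisons.** Under schedule (c), Sun et al. give $\gamma\sqrt{2-1/T}$, and composition gives at most $\gamma\pi/\sqrt6$. A shift argument that uses the clipping bound gives $m\Lambda_T\sim m\gamma\ln T/\sqrt T$. Appendix B shows that also using smoothness, and optimizing the shifts, does not improve this asymptotically. Theorem 4 gives $(1+o(1))\gamma\ln T/\sqrt T$, which is optimal. The asymptotic gain over the best of these bounds is a factor $m$ in GDP and $m^2$ in Rényi DP.

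## 5 Conclusion

For all four schedules of Sun et al., the worst privacy of both methods is now known exactly or to leading order. The parameter is bounded precisely when the total possible gradient movement grows no faster than the accumulated noise. These results concern privacy only and make no claim about accuracy. For $H_t\asymp t^{-p}$ with $0<p\le1/2$, (6) gives the order $T^{1/2-p}$ but leaves the leading constant open. The logarithmic gap in Theorem 6 for $\kappa\ge1/2$ also remains.

## References

- J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- B. Andrews, J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Analysis & PDE*, 2013.
- S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
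- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- F. Barthe, B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
- A. Bertazzi, T. Johnston, G. Roberts, A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. ICML, 2025.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
- M. Bravo, J. P. Flores-Mella, C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.
- E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025.
- R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
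- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- W. Kong, M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Y. Sun, Q. Zhang, L. Shen, D. Tao. Convergent differential privacy analysis for general federated learning. ICLR, 2026; arXiv:2408.15621.

## Appendix A Preliminary Properties of $f$-DP and Gaussian Smoothing

The right side of (1) is concave in $\mathbb E_P\chi$. By Jensen's inequality, it suffices to prove upper bounds with the batch indices fixed.

**Lemma 2 (Composition and post-processing; Dong et al., 2022).** Consider two random sequences. Suppose that, given any common history, their $t$-th terms are Gaussian with identity covariance and means at distance at most $s_t$. Then the sequences, and any common function of them, have trade-off function at least $T_G\big((\sum_ts_t^2)^{1/2}\big)$.

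Write $Q_\tau f(y)=\mathbb Ef(y+\sqrt\tau\xi)$ with $\xi\sim\mathcal N(0,I_d)$. Let $Q=Q_1$ and $\mathcal U=\Phi'\circ\Phi^{-1}$.

**Lemma 3 (Reverse isoperimetry).** For measurable $f:\mathbb R^d\to(0,1)$,
$$\|\nabla Qf\|^2+\big(Q\,\mathcal U(f)\big)^2\le\mathcal U(Qf)^2.$$

*Proof.* Let $Z$ be a standard normal variable independent of $\xi$, and let $E=\{Z\ge-\Phi^{-1}(f(y+\xi))\}$. Then
$$\mathbb P(E)=Qf(y),\qquad\mathbb E[(\xi,Z)\mathbf 1_E]=\big(\nabla Qf(y),\,Q\,\mathcal U(f)(y)\big).$$
The projection of $(\xi,Z)$ on any unit vector is standard normal. Its integral over an event of probability $p$ is at most its integral over its upper $p$-tail, which is $\mathcal U(p)$. ∎

Let $\mathcal K$ be the class of concave Lipschitz functions on $[0,\infty)$ with $\psi(0)=0$ and $\psi'\ge1$. It contains each $e_t$ and is closed under composition.

It is also preserved by $S_\tau$. Indeed, $\hat\psi'$ is a constant at least $1$ plus a nonnegative mixture of indicators of symmetric intervals. The Gaussian convolution of each such indicator is even and non-increasing on $[0,\infty)$. Hence every $\psi_t$ lies in $\mathcal K$ and has Lipschitz constant $A_t\ge1$.

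We say that $h$ has *modulus* $\omega$ if $|h(x)-h(y)|\le\omega(\|x-y\|)$ for all $x,y$.

**Lemma 4 (Smoothing a modulus).** Let $\psi\in\mathcal K$ and $n\ge1$. If $h:\mathbb R^d\to\mathbb R$ is bounded and has modulus $\psi/\sqrt n$, then $\Phi^{-1}(Q\Phi(h))$ has modulus $S_1\psi/\sqrt{n+1}$.

*Proof.* For $0\le\tau\le1$, put
$$v(\tau,\cdot)=\Phi^{-1}(Q_\tau\Phi(h)),\qquad\omega(\tau,r)=\frac{S_\tau\psi(r)}{\sqrt{n+\tau}}.$$
Both functions are continuous, and smooth for $\tau>0$. Also $|v|\le\sup|h|$ and $(n+\tau)^{-1/2}\le\omega_r\le\psi'(0)$. The heat equation gives
$$v_\tau=\tfrac12\big(\Delta v-v\|\nabla v\|^2\big),\qquad\omega_\tau=2\omega_{rr}-\frac{\omega}{2(n+\tau)}\ge2\omega_{rr}-\tfrac12\omega\omega_r^2.\tag{7}$$

Suppose the conclusion fails. Then for some $\delta>0$ and all small $\epsilon>0$, the function
$$W=v(\tau,x)-v(\tau,y)-\omega(\tau,\|x-y\|)-\delta\tau-\epsilon\sqrt{1+\|x\|^2}-\epsilon\sqrt{1+\|y\|^2}$$
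attains a positive maximum. At the maximizer, $\tau>0$, $x\ne y$, $W_\tau\ge0$ and $v(x)-v(y)>\omega$.

Let $a=(x-y)/\|x-y\|$. The first-order conditions place both $\nabla v(x)$ and $\nabla v(y)$ within $\epsilon$ of $\omega_ra$.

Apply the second-order condition in direction $(a,-a)$. Apply it also in the directions $(a',a')$, where $a'$ runs over an orthonormal basis of $a^\perp$. Summing gives
$$\Delta v(x)-\Delta v(y)\le4\omega_{rr}+2d\epsilon.$$
By (7), with a constant $C$ independent of $\epsilon$,
$$0\le W_\tau\le2\omega_{rr}-\tfrac12\big(v(x)-v(y)\big)\omega_r^2-\omega_\tau-\delta+C\epsilon\le-\delta+C\epsilon.$$
This is impossible for small $\epsilon$. ∎

## Appendix B A Discussion of Tightness in Shifted Interpolation

**The error in the earlier bounds.** For constant $\rho>1$ and $\gamma$, Sun et al. minimize $\sum_ta_t^2$ subject to
$$a_t=\lambda_{t+1}(\rho z_t+\gamma),\qquad z_{t+1}=\rho z_t+\gamma-a_t,\qquad z_0=z_T=0.$$
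Here $z_t$ is a distance and $\lambda_t\in[0,1]$. They bound the minimum from below by Cauchy–Schwarz and then use that value as if it were attained. Equality requires $a_t\propto\rho^{T-1-t}$, which forces
$$\lambda_1=\frac{\rho^{T-1}\sum_{j<T}\rho^j}{\sum_{j<T}\rho^{2j}}>1\qquad(T\ge2).$$
The distance $z_1$ would then be negative. Our Theorems 4 and 5 show that their Theorems 3(a), 3(b) and 4 are false as stated.

**The factor $m$ cannot be tuned away.** Using both distance estimates, as Chien and Li do, a worst-case shift argument gives the bound $(\sum_ta_t^2)^{1/2}$, where $a_t,z_t\ge0$ and
$$z_{t+1}=\min\{\rho_tz_t+\gamma_t,\ z_t+2b_t\}-a_t,\qquad z_0=z_T=0.$$
Consider `Noisy-FedAvg` under schedule (c), so that $\rho_t-1\ge\kappa/(t+1)$. Let $T\to\infty$, and suppose the bound is at most $m\Lambda_T$.

By Cauchy–Schwarz, the shifts before round $T/\ln^4T$ sum to $o(1)$. So from some fixed round until that round, $z_t\ge\sum_{j<t}\gamma_j-o(1)\ge2b/\kappa$. In this range the minimum equals $z_t+2b_t$. Hence $\sum_ta_t\ge(1-o(1))2b\ln T$, and the bound is at least $(1-o(1))m\Lambda_T$.

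## Appendix C Proof of Main Theorems

**Proof Sketch.** We differentiate the acceptance probability of a test along a segment joining the two update maps. Lemma 4 bounds each round's contribution to this derivative, and Lemma 3 bounds the contributions jointly. Together they give Theorem 1. The remaining upper bounds follow by estimating $A_t$, and the lower bounds come from one-dimensional examples.

### C.1 Proof of Lemma 1

A client starting from $w$ has displacement $v_k(w)$, where $v_0=0$ and
$$v_{k+1}=(1-\alpha\eta_{k,t})v_k-\eta_{k,t}\,g_k(w+v_k).$$
Each clipped gradient map $g_k$ is bounded by $V$ and is $L$-Lipschitz. Unrolling gives $\|v_K\|\le VH_t$. Also,
$$1+\operatorname{Lip}(v_{k+1})\le(1+\eta_{k,t}L)\big(1+\operatorname{Lip}(v_k)\big),$$
so $\operatorname{Lip}(v_K)\le\rho_t-1$. Changing the dataset alters only one client's displacement, by at most $2VH_t$. Averaging and rescaling give (2) and (3). ∎

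### C.2 Proof of Theorem 2

The operators $S_\tau$ form a semigroup and fix the identity function. Their kernel on $(0,\infty)$ is proportional to $e^{-(z-r)^2/(8\tau)}-e^{-(z+r)^2/(8\tau)}\ge0$, so they preserve order. Moreover,
$$S_\tau1(r)=\mathbb P\Big(|Z|\le\frac r{2\sqrt\tau}\Big)\le\min\Big\{1,\frac r{\sqrt{2\pi\tau}}\Big\}.$$

We have $\psi_{T-2}\ge\psi_{T-1}$ and $e_t\ge e_{t+1}$. Backward induction gives $\psi_{t-1}\ge\psi_t$, so $A_t$ is non-increasing.

Since $\psi_j\circ e_j\le\psi_j+2b_jA_j$, iteration yields
$$\psi_t\le\mathrm{id}+\sum_{j=t+1}^{T-1}2b_jA_j\,S_{j-t}1.$$
Dividing by $r$ and letting $r\downarrow0$ proves (4).

For (5), start from $\psi_n\le A_n\,\mathrm{id}$. Backward induction with $e_j(r)\le\rho_jr$ gives the product bound. Backward induction with $e_j(r)\le r+2b_j$ and $S_11\le1$ gives
$$\psi_t\le A_n\Big(\mathrm{id}+2\sum_{j=t+1}^nb_j\cdot S_11\Big).$$
Comparing slopes at zero gives the other bound. ∎

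### C.3 Proof of Theorem 1

**Interpolation.** By approximation, it suffices to verify (1) for tests $\chi$ with values in $[\epsilon,1-\epsilon]$. For $\lambda\in[0,1]$, let $u_t^\lambda=(1-\lambda)u_t+\lambda u_t'$. By (3), the map $\mathrm{id}+u_t^\lambda$ has modulus $e_t$.

In this proof, $X_t$ denotes the chain driven by $u^\lambda$. Set $Y_t=X_t+u_t^\lambda(X_t)$ and $p(\lambda)=\mathbb E\chi(X_T)$. Define
$$F_T=\chi,\qquad G_t=QF_{t+1},\qquad F_t=G_t\circ(\mathrm{id}+u_t^\lambda).$$
Then $F_t(X_t)=G_t(Y_t)=\mathbb E[\chi(X_T)\mid X_t]$.

The drifts are bounded, so we may differentiate the Gaussian path density under the integral. This gives
$$p'(\lambda)=\sum_t\mathbb E\big[\chi(X_T)\langle(u_t'-u_t)(X_t),\xi_t\rangle\big]=\sum_t\mathbb E\big\langle(u_t'-u_t)(X_t),\nabla G_t(Y_t)\big\rangle.$$
Put $D_t=\mathbb E\|\nabla G_t(Y_t)\|$ and $J_t=\mathbb E\,\mathcal U(F_t(X_t))>0$. Then
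$$|p'|\le\sum_t\gamma_tD_t,\qquad J_0=\mathcal U(p).$$

**Two constraints.** Lemma 3 and convexity of the Euclidean norm give
$$D_t^2+J_{t+1}^2\le J_t^2.\tag{8}$$

Next, $\Phi^{-1}(G_t)$ has modulus $\psi_t/\sqrt{T-t}$. For $t=T-1$ this follows from Lemma 3. If it holds for $t$, then $\Phi^{-1}(F_t)$ is bounded and has modulus $(\psi_t\circ e_t)/\sqrt{T-t}$. Lemma 4 then gives it for $t-1$.

Thus $\|\nabla G_t\|\le A_t\,\mathcal U(G_t)/\sqrt{T-t}$, and so
$$D_t\le\frac{A_tJ_t}{\sqrt{T-t}}.\tag{9}$$

**Summation.** The sequence $a_t=A_t\gamma_t$ is non-increasing by Theorem 2. We prove by backward induction that
$$\sum_{j\ge t}\gamma_jD_j\le\frac{J_t}{\sqrt{T-t}}\sum_{j\ge t}a_j.\tag{10}$$
The case $t=T-1$ is (9). Otherwise, put
$$n=T-t\ge2,\qquad z=\frac{D_t}{A_tJ_t},\qquad B=\frac1{\sqrt{n-1}}\sum_{j>t}a_j.$$
By (9), $z\le n^{-1/2}$, and by monotonicity $B\le a_t\sqrt{n-1}$. By (8) and $A_t\ge1$, we have $J_{t+1}\le J_t\sqrt{1-z^2}$. The induction hypothesis therefore bounds the left side of (10) by
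$$J_t\big(a_tz+B\sqrt{1-z^2}\big).$$
On $[0,n^{-1/2}]$, the bracket has derivative at least $a_t-B/\sqrt{n-1}\ge0$. Its value at $z=n^{-1/2}$ is $n^{-1/2}\sum_{j\ge t}a_j$. This proves (10).

Taking $t=0$ gives
$$\Big|\frac d{d\lambda}\Phi^{-1}(p(\lambda))\Big|=\frac{|p'|}{\mathcal U(p)}\le\frac1{\sqrt T}\sum_tA_t\gamma_t.$$
Integrating over $\lambda\in[0,1]$ proves (1). ∎

### C.4 Proof of Theorem 3

**Lower bound.** Take $d=1$ and $w_0=0$. One client holds a single record, with loss $Vw$ in one dataset and $-Vw$ in the other. All other losses vanish. The outputs $X_T,X_T'$ have laws $\mathcal N(\mp\frac12\sum_t\gamma_t,\,T)$, so $\Gamma_T\ge\Lambda_T$.

Bounded non-convex losses give the same bound. Use $\pm Va\sin(w/a)$ with $a\ge V/L$ and the test $\mathbf 1\{w>0\}$, and let $a\to\infty$.

**Upper bounds.** The first upper bound in (6) is Lemma 2, and the third is Theorem 1. The second follows the shift method of Feldman et al. and Bok et al.

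Let $a=\frac2T\sum_{t<T}b_t$, and define
$$\tilde X_0=X_0,\qquad\tilde X_{t+1}=\tilde X_t+u_t'(\tilde X_t)+\xi_t+s_t.$$
Here $s_t$ is the vector $X_t+u_t(X_t)-\tilde X_t-u_t'(\tilde X_t)$ clipped to norm $a$. Then
$$\|X_{t+1}-\tilde X_{t+1}\|\le\big(\|X_t-\tilde X_t\|+2b_t-a\big)_+.$$
Since $b_t$ is non-increasing, the sums $\sum_{j<t}(2b_j-a)$ are nonnegative, and they vanish at $t=T$. By induction they bound $\|X_t-\tilde X_t\|$, so $\tilde X_T=X_T$.

Thus $X_T$ is the output of the primed recursion with inputs $\xi_t+s_t$. The change of inputs is triangular, so $s_t$ is a function of the earlier shifted inputs. Lemma 2 gives $\Gamma_T\le a\sqrt T=m\Lambda_T$.

**Part (i).** Combine $\Lambda_T\le\Gamma_T\le m\Lambda_T$ with $TH_{T-1}\le\sum_{t<T}H_t$ and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$.

**Part (ii).** Let $M=\sum_{t<T}b_tA_t$ and $c_j=\sum_{t<j}b_t/\sqrt{j-t}$. The weights $((t+1)(j-t))^{-1/2}$, $t<j$, have bounded sum, and each tends to zero as $j\to\infty$. Since $b_t\sqrt{t+1}\to0$, it follows that $c_j\to0$.

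Multiply (4) by $b_t$ and sum. For every $\epsilon>0$,
$$M\le\sum_{t<T}b_t+\sum_{j<T}c_jb_jA_j\le\sum_{t<T}b_t+\epsilon M+C_\epsilon A_0,$$
where $C_\epsilon$ does not depend on $T$. On the other hand, (5) gives
$$M\ge A_0\sum_{n=1}^{T-1}\frac{b_n}{1+b_1+\dots+b_n}.$$
This series diverges by the Abel–Dini theorem, because $\sum_nb_n=\infty$. Hence $A_0=o(M)$, and $M\le(1+o(1))\sum_{t<T}b_t$. Now apply (6) with $\gamma_t=2b_t/m$. ∎

### C.5 Proofs of Theorems 4 and 5

Under (a) and (b), $\gamma_t$ is constant. The lower bound and the first upper bound in (6) then coincide.

Under (c) and (d), for either method, $H_t\le\bar\eta_t\le\nu/t$ for $t\ge1$. Hence $b_t\le b/t$ and $\rho_t\le e^{\kappa/t}$. Also,
$$\sum_{j>t}\frac1{j\sqrt{j-t}}\le\int_0^\infty\frac{dx}{(t+x)\sqrt x}=\frac\pi{\sqrt t}.$$
So (4) and monotonicity give $A_t\le1+3bA_t/\sqrt t$. With $n_0=\lceil36b^2\rceil$, this yields
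$$A_t\le1+\frac{6b}{\sqrt t}\le2\qquad(t\ge n_0).$$

Let $n=\min\{T-1,n_0\}$, so that $n\le N$ and $A_n\le2$. The late rounds satisfy
$$\sum_{t>n}\frac{A_t-1}t\le\frac{12b}{\sqrt{n_0}}\le2.$$
For the early rounds, (5) and $h_n\le\ell$ give $A_t\le A_0\le2\min\{(eN)^\kappa,1+b\ell\}$. Therefore
$$\frac1\nu\sum_{t<T}H_t(A_t-1)\le A_0\Big(\frac{\bar\eta_0}\nu+\ell\Big)+2.$$

In case (c), $\bar\eta_0=\nu$, so the right side is at most $\bar R$, and $\sum_{t<T}\bar\eta_t=\nu h_T$. In case (d), $\bar\eta_0=\nu h_K$, so it is at most $h_K\bar R$, and $\sum_{t<T}\bar\eta_t=\nu h_{KT}$. Inequality (6) now gives Theorem 4 and the upper bounds of Theorem 5.

Finally, $\sum_t(\bar\eta_t-H_t)\le\frac\alpha2\sum_t\bar\eta_t^2<\infty$. So $\Lambda_T$ has the same leading term for both methods. ∎

### C.6 Proof of Theorem 6

**Upper bound.** If $\kappa\le1/2$, then $\bar R\le6\sqrt e\,\ell N^\theta$. If $\kappa>1/2$ and $N=\lceil36b^2\rceil$, then $\bar R\le7\ell^2\sqrt N$. If $\kappa>1/2$ and $N=T$, the composition bound $\gamma\pi/\sqrt6$ suffices.

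To remove $\ell$ when $\kappa<1/2$, use (5) in C.5 in the form $A_t\le2(n/t)^\kappa$ for $1\le t\le n$. This gives $R\le2(eN)^\kappa+2(1+1/\kappa)N^\kappa+2$.

**Lower bound.** The term $\ln(eT)$ comes from $\Lambda_T$. Let $q=\ell$, or $q=1/(1-2\kappa)$ for the refinement when $\kappa<1/2$. In both cases $q\ge1$ and
$$\sum_{i=1}^n(n/i)^{2\theta}\le qn\qquad(n\le N).\tag{11}$$
It remains to show $\Gamma_T\ge c\gamma N^\theta/(q\sqrt T)$.

If $b^2<9q$, then $N\le325q$, and $\Lambda_T\ge\gamma/\sqrt T$ suffices. Otherwise, set
$$n=\min\{T,\lfloor b^2/(9q)\rfloor\}.$$
Then $1\le n\le N$ and $n\ge cN/q$.

*The instance.* Take $d=1$ and $w_0=0$. One client has loss $\mp Vw$ in the two datasets. Every other client has loss $-\theta w^2/(2\mu K)$, which is $L$-smooth. Driving both runs with the same noise gives
$$X_{t+1}^\pm=X_t^\pm+v_t(X_t^\pm)\pm\gamma_t/2+\xi_t,$$
where $v_t$ is non-decreasing. Hence the gap $X_t^+-X_t^-$ is nonnegative and non-decreasing in $t$.

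If a round starts at $|x|\le b$, the other clients' gradients are at most $\theta e^\theta V<V$, so no clipping occurs. In that case $x+v_t(x)=r_tx$, where
$$r_t=1+\Big(1-\frac1m\Big)\Big[\Big(1+\frac\theta{K(t+1)}\Big)^K-1\Big].$$
By Bernoulli's inequality,
$$\Big(1+\frac1{t+1}\Big)^{\theta(1-1/m)}\le r_t\le e^{\theta/(t+1)}.$$
Let $P_i=\prod_{j=1}^{i-1}r_j$. Then $P_n/P_i\le(n/i)^\theta$ for $i\le n$. Since $\gamma=2b/m\le1$, we have $n\le m^2$, and so
$$P_n\ge(n/2)^{\theta(1-1/m)}\ge n^\theta/3.$$

*The first $n$ rounds.* Put
$$s^2=\sum_{i=1}^n\Big(\frac{P_n}{P_i}\Big)^2,\qquad D=\sum_{i=1}^n\frac\gamma i\,\frac{P_n}{P_i}.$$
By (11), $3s\le3\sqrt{qn}\le b$. Clearly $D\ge\gamma P_n$, and Cauchy–Schwarz gives $D\le2s$.

The linear recursions have solutions $P_t\sum_{j<t}(\xi_j\pm\gamma_j/2)/P_{j+1}$. By Kolmogorov's maximal inequality, with probability at least $3/4$,
$$\max_{t\le n}\Big|\sum_{j<t}\frac{\xi_j}{P_{j+1}}\Big|\le\frac{2s}{P_n}.$$
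On this event both linear solutions stay in $[-3s,3s]\subseteq[-b,b]$ through time $n$. They therefore equal the true runs, and $X_n^+-X_n^-=D$.

*The remaining rounds.* If $n<T$, then $b^2\le18qn$. The total drift after time $n$ is then at most
$$b\ln(T/n)\le b\sqrt{T/n}\le\sqrt{18qT}.$$
The sum of the remaining noises has absolute value at most $2\sqrt T$ with probability at least $3/4$. So, with probability at least $1/2$,
$$X_T^+-X_T^-\ge D\qquad\text{and}\qquad|X_T^\pm|\le B:=10\sqrt{qT}.$$

Let $\chi(x)$ be $(x+B)/(2B)$ truncated to $[0,1]$. This test is non-decreasing, and $X_T^+\ge X_T^-$ always. Therefore
$$\mathbb E\chi(X_T^+)-\mathbb E\chi(X_T^-)\ge\frac D{4B}.$$
Since $\Phi$ is $1$-Lipschitz, (1) gives
$$\Gamma_T\ge\frac D{4B}\ge\frac{\gamma n^\theta}{120\sqrt{qT}}\ge c\,\frac{\gamma N^\theta}{q\sqrt T}.\qquad∎$$
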